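# Beyond the Variance: Optimal Tail-Dependent Generalization Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the generalization error depends on the distribution of the loss at the best hypothesis. Xu and Zeevi gave a moment-penalized estimator whose error is governed by the variance of this loss and by a local Rademacher fixed point. We introduce a "tail-penalized" estimator, which learns the shape of its penalty from the data. It attains their bound for every bounded class, without being given a complexity bound. For non-parametric classes of polynomial growth it improves both terms of their rate, by factors that can be polynomial in the sample size. The variance is replaced by an integral of the tail of the optimal loss, and the fixed point by a smaller term that has a phase transition. We prove a matching minimax lower bound for every tail profile, with no logarithmic gap. In particular, we determine the minimax variance-dependent rate at every level of the variance.

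## 1 Introduction

### 1.1 Background

**Problem statement.** Let $\mathcal H$ be a hypothesis class with losses $\ell_h=\ell(h;\cdot):\mathcal Z\to[-B,B]$. We observe $2n$ independent samples from an unknown distribution $P$ and must select a hypothesis in $\mathcal H$. With $h^*$ a minimizer of $P\ell_h$, the generalization error of $h$ is
$$\mathcal E(h)=P\ell_h-P\ell_{h^*}.$$
We impose no curvature or margin condition. As is customary, we assume that the suprema below are measurable and that the minima are attained.

To our knowledge, the best general bound in terms of $\mathcal V^*=\mathrm{Var}[\ell_{h^*}]$ is that of Xu and Zeevi [1, Theorem 2]. For $B=1$ and a loss class of metric entropy $\varepsilon^{-2\rho}$, where $0<\rho<1$, it has order
$$(\mathcal V^*)^{\frac{1-\rho}{2}}\,n^{-\frac12}\ \vee\ n^{-\frac1{1+\rho}}.\tag{1}$$

**Main challenges.** A non-parametric class is rich at small scales and comparatively simple at large ones. A second moment cannot distinguish small, frequent fluctuations from large, rare ones, so it charges both at the small-scale price. This causes a loss in both terms of (1).

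Two things are needed to avoid the loss. The first is a complexity estimate that treats the scales separately. The second is an estimator that finds the right penalty at each scale, although that penalty depends on the unknown law of $\ell_{h^*}$.

### 1.2 Contributions and organization of the paper

(1) Section 2 presents an estimator whose only parameters are $B$ and the confidence level. It competes with a large family of penalty shapes (Theorem 1). The quadratic shapes already give the bound of Xu and Zeevi for arbitrary classes (Theorem 2).

(2) Section 3 contains our main result (Theorem 3). Let $q(s)=\mathrm{Prob}(|\ell_{h^*}-\mu^*|>s)$, where $\mu^*\in[-B,B]$ is any constant. In the setting of (1), the same estimator has error of order
$$\frac1{\sqrt n}\int_0^{2}s^{-\rho}\sqrt{q(s)\log\frac e{q(s)}}\,ds\;+\;\begin{cases}n^{-1}\log n,&\rho<1/2,\\ n^{-1}\log^2 n,&\rho=1/2,\\ n^{-1/(2\rho)},&\rho>1/2.\end{cases}$$

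(3) This rate is minimax optimal up to constants for every tail profile $q$ (Theorem 4). Section 4 derives the exact variance-dependent rate and illustrates the gap with (1).

All proofs are in the appendices.

## 2 The "tail penalization" procedure

### 2.1 The current benchmark

Let $P_n$ and $P_n'$ be the empirical distributions of the two halves of the sample. With independent random signs $\upsilon_i$, write
$$R_nf=\frac1n\sum_{i=1}^n\upsilon_if(z_i),\qquad \mathfrak R_n\mathcal G=\mathbb E_\upsilon\sup_{f\in\mathcal G}R_nf,\qquad \mathfrak R\mathcal G=\mathbb E\,\mathfrak R_n\mathcal G .$$
The excess loss class is $\mathcal F=\{\ell_h-\ell_{h^*}:h\in\mathcal H\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants in this section and in Appendix A. Elsewhere they hide constants that depend only on $\rho$.

Fix $\delta\in(0,1)$, and put $C_n=2\log_2n+5$ and $y_n=\log(8C_n/\delta)$. A *sub-root surrogate* is a deterministic non-decreasing function $\psi$, with $\psi(r)/\sqrt r$ non-increasing, such that for each $r>0$, with probability at least $1-\delta/C_n$,
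$$4\mathfrak R_n\{f\in\mathcal F:P_nf^2\le2r\}+\sqrt{\frac{2ry_n}n}+\frac{9By_n}n\le\psi(r).\tag{2}$$
Let $r^*$ be the positive solution of $B\psi(r)=r$.

**Statement 1 (variance-dependent rate of Xu and Zeevi [1, Theorem 2]).** *Minimize $P_n\ell_h+\psi(16P_n(\ell_h-\hat L)^2)$ over $\mathcal H$, where $\hat L=\inf_hP_n'\ell_h$. With probability at least $1-2\delta$, the minimizer has generalization error $\lesssim\psi(\mathcal V^*)\vee r^*/B$.*

### 2.2 The estimator and its oracle inequality

We replace the square by a general function of the centered loss. Put $b=4B$.

**Definition 1 (admissible penalty).** An even function $\Phi$ with $\Phi(0)=0$ is *admissible* if, on $(0,\infty)$, it is non-decreasing, $\Phi(x)/x^2$ is non-increasing, and $0<\Phi(x)\le x$. We write $v_\Phi=b^2/\Phi(b)$, so that $v_\Phi\ge b$.

**Definition 2 (complexity of a penalty).** For admissible $\Phi$ and $s\ge 0$, let
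$$\mathcal K_\Phi(s)=\{f-\nu:\ f\in\mathcal F,\ |\nu|\le2B,\ Pf+P\Phi(f-\nu)\le s\},$$
and define
$$\Gamma(\Phi)=\sup_{s\ge0}\Big\{\mathfrak R\,\mathcal K_\Phi(s)-\frac s{400}\Big\}.$$

The estimator uses a countable dictionary of penalties. Let $a_j=2^{-j}b$. An *index* is a sequence $\beta=(\beta_0,\dots,\beta_J)$, with $J\ge0$, such that $\beta_0=2^kb/\sqrt n$ for some $k\in\mathbb Z$ and $\beta_{j-1}/\beta_j\in\{1,2,4\}$ for $j\ge1$. Its penalty and weight are
$$\Phi_\beta(x)=|x|\wedge\max_{0\le j\le J}\beta_j\Big(1\wedge\frac{x^2}{a_j^2}\Big),\qquad \pi_\beta=\frac{6^{-J}}{4(|k|+2)^2}.$$
Each $\Phi_\beta$ is admissible. There are $3^J$ indices for each pair $(J,k)$, so $\sum_\beta\pi_\beta\le1$.

**Strategy 1 (the tail-penalized estimator).** In the first stage, compute for each index
$$(\hat h_\beta,\hat\mu_\beta)\in\arg\min_{h\in\mathcal H,\ |\mu|\le B}\ P_n\big[\ell_h+\Phi_\beta(\ell_h-\mu)\big].$$
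In the second stage, output $\hat h_{\rm TP}=\hat h_{\hat\beta}$, where $\hat\beta$ minimizes
$$U(\beta)=P_n'\big[\ell_{\hat h_\beta}+\Phi_\beta(\ell_{\hat h_\beta}-\hat\mu_\beta)\big]+\frac{4v_{\Phi_\beta}}n\log\frac4{\pi_\beta\delta}.$$

Since $U(\beta)\to\infty$ as $\pi_\beta\to0$, only finitely many indices need to be examined.

**Theorem 1 (oracle inequality).** *Fix $\mu^*\in[-B,B]$ and put $\xi=\ell_{h^*}-\mu^*$. Let $\Phi$ be an admissible penalty that is proportional to $x^2$ on $[0,a]$, where $0<a\le b$. With probability at least $1-\delta$,*
$$\mathcal E(\hat h_{\rm TP})\lesssim P\Phi(\xi)+\Gamma(\Phi)+\frac{v_\Phi}n\left[\log\frac b{a\delta}+\log\Big(2+\Big|\log\frac{v_\Phi}{b\sqrt n}\Big|\Big)\right].$$

**Remarks.** 1) Both $\mu^*$ and $\Phi$ may depend on $P$. The estimator uses neither.

2) Learning the shape of $\Phi$ costs a constant number of bits per dyadic scale, which gives the term $\log(b/a)$. This cost is small enough to be absorbed in the rates of Section 3.

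**Theorem 2 (variance-dependent rate without a known surrogate).** *For every sub-root surrogate $\psi$, with probability at least $1-\delta$,*
$$\mathcal E(\hat h_{\rm TP})\lesssim\psi(\mathcal V^*)\vee\frac{r^*}B.$$

### 2.3 Relation to existing approaches

**Penalization.** Variance penalization was developed in [3, 4, 5] before [1]. Minimizing jointly over a center $\mu$ comes from optimized certainty equivalents [6], for which learning bounds are given in [7]. Here the penalty need not be convex, and its shape is selected from the data. The weighted selection in our second stage is a standard device in model selection [9].

**Localization.** Our peeling argument is of the kind used in [1, 2]. Subtracting a linear term in $\Gamma$ is in the spirit of offset Rademacher complexity [8].

**Entropy estimates.** We adapt the separating-tree method of Mendelson and Vershynin [10] and Rudelson and Vershynin [11]. That method builds on the counting argument of [12] and the random extraction of [13]. Our modification keeps track of the size of the support (Lemma 2). Sharp uniform convergence at a single fat-shattering scale was recently obtained in [17]; that bound is not localized.

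**Small-loss bounds.** For binary losses, rates of the form $\sqrt{q\log(e/q)/n}$ and related lower bound constructions are well known [14, 15]. Our rate integrates such terms over all scales. The optimistic rates of [16] require a smooth cost, which we do not assume.

## 3 Tail-dependent rates for non-parametric classes

### 3.1 Preliminaries

**Assumption 1 (polynomial growth).** *There are $\rho\in(0,1)$ and $d\in[1,n]$ such that, for all $z_1,\dots,z_n\in\mathcal Z$ and all $\varepsilon\in(0,B]$,*
$$\log\mathcal N\big(\varepsilon,\{\ell_h:h\in\mathcal H\},L_2(P_n)\big)\le d\,(B/\varepsilon)^{2\rho}.$$

This is the covering number condition of [1, Example 1], required for every sample. Our proof uses it on samples with repeated points.

Define $\chi(x)=\sqrt{x\log(e/x)}$ on $[0,1]$, with $\chi(0)=0$. For a non-increasing function $q:(0,2B]\to[0,1]$ and for $m\ge1$, put
$$\mathcal I(q)=\int_0^{2B}\Big(\frac Bs\Big)^{\rho}\chi(q(s))\,ds,\qquad \Lambda(m)=\begin{cases}\log(em)/m,&\rho<1/2,\\ \log^2(em)/m,&\rho=1/2,\\ m^{-1/(2\rho)},&\rho>1/2.\end{cases}$$

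### 3.2 Main results

**Theorem 3 (tail-dependent rate).** *Let Assumption 1 hold. Fix $\mu^*\in[-B,B]$, and put $\xi=\ell_{h^*}-\mu^*$, $q(s)=\mathrm{Prob}(|\xi|>s)$ and $\sigma^2=P\xi^2$. With probability at least $1-\delta$,*
$$\mathcal E(\hat h_{\rm TP})\lesssim\mathcal I(q)\sqrt{\frac dn}+B\Lambda\Big(\frac nd\Big)+\sigma\sqrt{\frac{\log(1/\delta)}n}+\frac{B\log(1/\delta)}n.$$

**Theorem 4 (lower bound for every tail profile).** *Fix $B>0$, $\rho\in(0,1)$, $1\le d\le n$ and a non-increasing $q:(0,2B]\to[0,1]$. There is a finite class satisfying Assumption 1 with the following property. For every $\mathcal H$-valued estimator $\hat h$ based on $2n$ samples, there is a distribution such that $\mathrm{Prob}(|\ell_{h^*}|>s)\le q(s)$ for all $s\in(0,2B]$ and, with probability at least $1/8$,*
$$\mathcal E(\hat h)\gtrsim\mathcal I(q)\sqrt{\frac dn}+B\Lambda\Big(\frac nd\Big).$$

**Remarks.** 1) The proof of Theorem 3 shows that $\sigma\lesssim\mathcal I(q)$. For fixed $\delta$ its last two terms are therefore absorbed by the first two, and the theorems match.

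2) The estimator does not know $q$, $d$ or $\rho$. The lower bound also applies to estimators that know them.

3) Optimality is meant in the worst case over classes satisfying Assumption 1. A particular class may admit a faster rate.

**Comparison with existing results.** Take $\mu^*=P\ell_{h^*}$. Chebyshev's inequality gives $\mathcal I(q)\lesssim B^\rho(\mathcal V^*)^{(1-\rho)/2}$, so our first term is never of larger order than the first term of (1). It is much smaller when the variance comes from rare, large losses.

Our second term is polynomially smaller than the second term of (1) for every $\rho\in(0,1)$, because
$$\min\Big\{1,\frac1{2\rho}\Big\}>\frac1{1+\rho}.$$

## 4 Illustrative examples

**Corollary 1 (exact variance-dependent rate).** *Fix $\delta=1/10$ and $V\in[0,B^2]$. Over classes satisfying Assumption 1 and distributions with $\mathcal V^*\le V$, the worst-case minimax generalization error at confidence $1-\delta$ is of order*
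$$B^\rho V^{\frac{1-\rho}2}\sqrt{\frac dn}+B\Lambda\Big(\frac nd\Big).$$
*The estimator $\hat h_{\rm TP}$ attains this rate for every $V$.*

Thus, for $B=d=1$, (1) is the best possible function of the variance when $\mathcal V^*\ge n^{-1/(1+\rho)}$. It is sub-optimal when $\mathcal V^*\ll n^{-1/(1+\rho)}$.

**Example 1 (rare losses).** Suppose that $\ell_{h^*}$ vanishes outside an event of probability $\alpha$. This happens for the hinge cost when the best classifier violates the margin with probability $\alpha$. Take $\mu^*=0$. For fixed $\delta$, Theorem 3 gives the order
$$B\sqrt{\frac{d\,\alpha\log(e/\alpha)}n}+B\Lambda\Big(\frac nd\Big).$$
The first term has the form familiar from VC classes, although the class is non-parametric. If $\mathcal V^*\asymp B^2\alpha$, the corresponding term of [1] is $B\alpha^{(1-\rho)/2}\sqrt{d/n}$.

**Example 2 (entropy $1/\varepsilon$).** Let $\rho=1/2$, as for a Lipschitz cost applied to bounded monotone or bounded Lipschitz functions on an interval. For constant $B$, $d$ and $\delta$, the bounds are as follows.

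| Loss at $h^*$ | Bound (1) | Theorem 3 |
|---|---|---|
| constant | $n^{-2/3}$ | $n^{-1}\log^2n$ |
| variance $1/n$ | $n^{-2/3}$ | $n^{-3/4}$ |
| Bernoulli with mean $n^{-1/2}$ | $n^{-5/8}$ | $n^{-3/4}\sqrt{\log n}$ |

**Discussion.** The gap in the last row is not only a matter of analysis. Consider two hypotheses, one with that Bernoulli loss and one with the constant loss $n^{-1/2}+n^{-5/8}$. Run the estimator of Statement 1 with the surrogate for this entropy condition, namely $c\,r^{1/4}/\sqrt n$ with $c\ge1$, plus the last two terms on the left of (2).

The two centered empirical second moments are $(1+o_P(1))n^{-1/2}$ and $O_P(1/n)$. The penalty of $h^*$ therefore exceeds that of its competitor by at least $(2-o_P(1))n^{-5/8}$, while its empirical risk fluctuates only by $O_P(n^{-3/4})$. So that estimator incurs error $n^{-5/8}$ with probability tending to one.

## 5 Concluding remarks

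For classes of polynomial growth, the tail of the optimal loss determines the worst-case rate up to constants, and one estimator adapts to all tails. As in [1], the guarantees are statistical, and the objective is generally non-convex. We leave open whether efficient procedures attain these rates, and what the corresponding rates are for unbounded losses.

## Appendix A. Proofs for Section 2

The standard inequalities used below are stated in Appendix C.

### A.1 Proof of Theorem 1

Every admissible penalty satisfies
$$\Phi\text{ is 2-Lipschitz},\qquad\Phi(x+x')\le2\Phi(x)+2\Phi(x'),\qquad x^2\le v_\Phi\Phi(x)\ \text{ for }|x|\le b.\tag{3}$$
For the first property, if $0\le x<x'$ then $\Phi(x')-\Phi(x)\le\Phi(x')(1-x^2/x'^2)\le2(x'-x)$. The second holds because $\sqrt{\Phi(x)}/x$ is non-increasing, which makes $\sqrt\Phi$ subadditive. The third is immediate.

**Lemma 1 (peeling with an affine surrogate).** *Let $T(\theta)\ge0$ and $A\ge0$. Suppose that $|F_\theta|\le M$ and $PF_\theta^2\le MT(\theta)$ for all $\theta$, and that $\mathfrak R\{F_\theta:T(\theta)\le s\}\le A+s/64$ whenever this set is non-empty. With probability at least $1-\delta$, for all $\theta$,*
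$$(P-P_n)F_\theta\le\frac{T(\theta)}4+C\Big(A+\frac{M\log(2/\delta)}n\Big),$$
*where $C$ is an absolute constant.*

**Proof.** Put $x=\log(2/\delta)$ and $s_i=2^iK(A+Mx/n)$ for $i\ge0$. Apply Lemma 5(a) to $\{F_\theta:T(\theta)\le s_i\}$ with deviation parameter $2^ix$. The failure probabilities sum to at most $\sum_{i\ge0}(\delta/2)^{2^i}\le\delta$. Outside the failure events,
$$\sup_{T(\theta)\le s_i}(P-P_n)F_\theta\le s_i\Big(\frac1{16}+\frac4K+\sqrt{\frac2K}\Big)\le\frac{s_i}8$$
for a large absolute constant $K$. The least $i$ with $T(\theta)\le s_i$ satisfies $s_i\le s_0\vee2T(\theta)$. ∎

**Part I: the first stage.** Fix an admissible $\Phi$. Put $D=P\Phi(\xi)$ and $\varphi(x)=x+\Phi(x)$, which is 3-Lipschitz. For $\theta=(h,\mu)$ define
$$u_\theta=\ell_h-\mu,\qquad F_\theta=\varphi(u_\theta)-\varphi(\xi),\qquad T(\theta)=\mathcal E(h)+P\Phi(u_\theta)+D.$$
By (3), $|F_\theta|\le3b\le18v_\Phi$ and $PF_\theta^2\le18(Pu_\theta^2+P\xi^2)\le18v_\Phi T(\theta)$.

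We have $u_\theta-\xi=(\ell_h-\ell_{h^*})-(\mu-\mu^*)$. By (3), this function belongs to $\mathcal K_\Phi(2s)$ when $T(\theta)\le s$. Contraction gives
$$\mathfrak R\{F_\theta:T(\theta)\le s\}\le3\,\mathfrak R\,\mathcal K_\Phi(2s)\le3\Gamma(\Phi)+\frac s{64}.$$

Let $\hat\theta=(\hat h,\hat\mu)$ minimize $P_n[\ell_h+\Phi(\ell_h-\mu)]=\mu+P_n\varphi(u_\theta)$. Comparing with $(h^*,\mu^*)$ gives $P_nF_{\hat\theta}\le\mu^*-\hat\mu$. Also $PF_{\hat\theta}=T(\hat\theta)-2D+\mu^*-\hat\mu$. Hence $T(\hat\theta)-2D\le(P-P_n)F_{\hat\theta}$. By Lemma 1, with probability at least $1-\delta/2$,
$$\mathcal E(\hat h)+P\Phi(\ell_{\hat h}-\hat\mu)\lesssim P\Phi(\xi)+\Gamma(\Phi)+\frac{v_\Phi\log(4/\delta)}n.\tag{4}$$

**Part II: the second stage.** Condition on the first half of the sample. Put
$$u_\beta=\ell_{\hat h_\beta}-\hat\mu_\beta,\qquad X_\beta=u_\beta+\Phi_\beta(u_\beta),\qquad x_\beta=\log\frac4{\pi_\beta\delta}.$$
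Then $|X_\beta|\le2|u_\beta|\le b$ and $PX_\beta^2\le4v_{\Phi_\beta}P\Phi_\beta(u_\beta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, for all $\beta$,
$$|(P-P_n')X_\beta|\le\sqrt{\frac{8v_{\Phi_\beta}P\Phi_\beta(u_\beta)\,x_\beta}n}+\frac{4bx_\beta}{3n}\le P\Phi_\beta(u_\beta)+\frac{4v_{\Phi_\beta}x_\beta}n.$$
It follows that
$$P\ell_{\hat h_\beta}\le U(\beta)\le P\ell_{\hat h_\beta}+2P\Phi_\beta(u_\beta)+\frac{8v_{\Phi_\beta}x_\beta}n.$$
Now use $U(\hat\beta)\le U(\beta)$ and (4). For each fixed $\beta$, with probability at least $1-\delta$,
$$\mathcal E(\hat h_{\rm TP})\lesssim P\Phi_\beta(\xi)+\Gamma(\Phi_\beta)+\frac{v_{\Phi_\beta}x_\beta}n.\tag{5}$$

**Part III: rounding to the dictionary.** Let $\Phi$ be as in the theorem and put $J=\lceil\log_2(b/a)\rceil$. For $0\le j\le J$, let $\beta_j$ be the least number of the form $2^ib/\sqrt n$, $i\in\mathbb Z$, that is at least $4\Phi(a_j)$. Since $\Phi(a_j)\le\Phi(a_{j-1})\le4\Phi(a_j)$, the sequence $\beta$ is an index. We claim that
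$$\Phi\le\Phi_\beta\le8\Phi\quad\text{on }[-b,b].$$
For the upper bound, admissibility gives $\Phi(a_j)(1\wedge x^2/a_j^2)\le\Phi(x)$. For the lower bound, if $a_{j+1}\le x\le a_j$ with $j<J$, then $\beta_jx^2/a_j^2\ge\Phi(a_j)\ge\Phi(x)$. If $0\le x\le a_J$, then $\beta_Jx^2/a_J^2\ge4\Phi(x)$, because $\Phi$ is quadratic there. Together with $\Phi(x)\le|x|$, this proves the claim.

Consequently $\Gamma(\Phi_\beta)\le\Gamma(\Phi)$ and $v_{\Phi_\beta}\le v_\Phi$. The exponent of $\beta_0$ satisfies $|k|\le3+|\log_2(v_\Phi/(b\sqrt n))|$. Substituting in (5) proves the theorem. ∎

### A.2 Proof of Theorem 2

**Part I: from empirical to population localization.** Let $\phi(r)=\mathfrak R\{f\in\mathcal F:Pf^2\le r\}$. We show that
$$\phi(r)\le18\psi(r)\qquad\text{for }r\ge r^*.\tag{6}$$
Symmetrization and contraction give $\mathbb E\sup_{Pf^2\le r}P_nf^2\le r+8B\phi(r)$. Put $r'=2r+16B\phi(r)$ and consider three events.

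- By Markov's inequality, $\{f:Pf^2\le r\}\subseteq\{f:P_nf^2\le2r'\}$ with probability at least $3/4$.
- By Lemma 5(b), $\phi(r)\le2\mathfrak R_n\{f:Pf^2\le r\}+8B/n$ with probability at least $1-e^{-2}$.
- Inequality (2) holds at $r'$ with probability at least $4/5$.

These events have a common point, so $\phi(r)\le\psi(r')$. If $B\phi(r)\le r$, then $\phi(r)\le\sqrt{18}\,\psi(r)$. Otherwise $\phi(r)\le\sqrt{18B\phi(r)/r}\,\psi(r)$, so $\phi(r)\le18B\psi(r)^2/r$. Since $B\psi(r)\le r$ for $r\ge r^*$, (6) follows.

**Part II: a quadratic penalty.** Put $\bar r=\mathcal V^*\vee r^*$ and $t=\psi(\bar r)=\psi(\mathcal V^*)\vee r^*/B$. We may assume $\bar r\le4B^2$, since otherwise $t>4B$ and the claim is trivial.

Let $v=4\bar r/t$. We have $Bt\le\bar r$, and (2) gives $t^2\ge2\bar ry_n/n$. Therefore
$$b\le v\le b\sqrt n,\qquad vy_n/n\le2t.$$
Apply Theorem 1 with $\mu^*=P\ell_{h^*}$, $\Phi(x)=|x|\wedge(x^2/v)$ and $a=b$. Then $v_\Phi=v$ and $P\Phi(\xi)\le t/4$. The last term in Theorem 1 is at most $vy_n/n\le2t$.

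It remains to bound $\Gamma(\Phi)$. Let $f$ and $\nu$ satisfy the constraints defining $\mathcal K_\Phi(s)$. Then
$$Pf^2\le P(f-\nu)^2+(Pf)^2\le vs+2Bs\le2vs,$$
and hence $|\nu|\le3\sqrt{vs}$. By (6) and (2),
$$\mathfrak R\,\mathcal K_\Phi(s)\le\phi(2vs)+3\sqrt{vs/n}\le21\,\psi(\bar r\vee2vs)\le21\big(t+\sqrt{8st}\big).$$
Thus $\Gamma(\Phi)\lesssim t$. ∎

## Appendix B. Proofs for Sections 3 and 4

Rescale the loss so that $b=1$. Thus $B=1/4$ and $a_j=2^{-j}$. Write
$$p=2\rho,\qquad m=n/d,\qquad\eta_j=2^{jp}/m,\qquad J_m=\max\{j\ge0:\eta_j\le1\}.$$
We will use the elementary estimates
$$\sum_{j=0}^{J_m}a_j\eta_j\log\frac e{\eta_j}\asymp\Lambda(m),\qquad\sum_{j\ge J_m}a_j\sqrt{\eta_j}\lesssim m^{-1/p}\lesssim\Lambda(m),\qquad\frac{\log(en)}n\le\frac{\log(em)}m\lesssim\Lambda(m).\tag{7}$$
The first sum is comparable to its first term if $p<1$ and to its last term if $p>1$. If $p=1$, it equals $m^{-1}\sum_{j\le J_m}\log(em2^{-j})$.

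### B.1 Classes with small support

A class $G$ *$\varepsilon$-shatters* a set $I$ at levels $(l_i)_{i\in I}$ if, for every $I'\subseteq I$, some $g\in G$ has $g_i\ge l_i+\varepsilon$ on $I'$ and $g_i\le l_i$ on $I\setminus I'$. Let $\mathrm{fat}(G,\varepsilon)$ be the largest size of such a set. For vectors in $\mathbb R^n$, $P_n$ denotes the average over coordinates.

**Lemma 2 (entropy under a support constraint).** *Let $w,\varepsilon\in(0,1]$ and $D\ge1$. Let $A\subseteq[0,1]^n$ satisfy $\mathrm{fat}(A,\varepsilon/20)\le D$. Suppose that $P_n(g\ne0)\le w$ for all $g\in A$, and that $P_n(g-g')^2\ge\varepsilon^2w$ for all distinct $g,g'\in A$. Then, for an absolute constant $C$,*
$$\log|A|\le CD\log\frac2{\varepsilon w}.$$

The shattering scale here is $\varepsilon$. A direct application of [10] would involve the much smaller scale $\varepsilon\sqrt w$.

**Proof.** Put $\Delta=\varepsilon/20$ and $L=\log|A|$, which is finite by compactness. We may assume $L>D$.

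*Step 1: splitting a distribution.* Let $X$ be a random variable in $[0,1]$ such that
$$\sqrt{\mathrm{Prob}(X\le k\Delta)}+\sqrt{\mathrm{Prob}(X\ge(k+1)\Delta)}\le1\quad\text{for all }k\in\mathbb Z.\tag{8}$$
We claim that $\mathrm{Var}X\le18\Delta^2\,\mathrm{Prob}(X\ne0)$.

Put $F_k=\mathrm{Prob}(X\le k\Delta)$ and $u_k=1-F_k$. Then (8) gives $u_{k+1}\le u_k^2$ and $F_k\le F_{k+1}^2$. Let $k_0\ge0$ be the least integer with $F_{k_0}\ge1/2$. For $i\ge0$ we obtain $u_{k_0+i}\le2^{-i}u_0$.

If $k_0=0$, then $\mathrm{Prob}(X<(k_0-i)\Delta)=0$. If $k_0\ge1$, this probability is at most $2^{-i}\le2^{1-i}u_0$, since $u_0>1/2$. In both cases
$$\mathbb E(X-k_0\Delta)^2\le3u_0\Delta^2\sum_{i\ge0}(2i+1)2^{-i}=18\Delta^2u_0,$$
which proves the claim.

*Step 2: extracting coordinates.* Draw $N=\lceil32L/(\varepsilon^2w)\rceil$ coordinates independently and uniformly. By the multiplicative Chernoff bounds, a given pair of elements has squared Euclidean distance below $\varepsilon^2wN/2$ on these coordinates with probability at most $e^{-\varepsilon^2wN/8}$. A given element has more than $2wN$ non-zero entries with probability at most $e^{-wN/3}$.

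Both probabilities are at most $|A|^{-4}$, so some draw avoids all these events. We identify $A$ with its image in $[0,1]^N$ under such a draw. A shattered set cannot contain two copies of one coordinate, so $\mathrm{fat}(A,\Delta)\le D$ still holds.

*Step 3: counting shattered sets.* For non-empty $A'\subseteq A$, let $\Sigma(A')$ be the set of pairs $(I,l)$, with $l\in\mathbb Z^I$, such that $A'$ $\Delta$-shatters $I$ at levels $\Delta l$. The empty pair is included. We prove by induction on $|A'|$ that $|\Sigma(A')|\ge\sqrt{|A'|}$. This is clear for singletons.

Let $|A'|\ge2$ and let $X$ be uniform on $A'$. Two independent copies of $X$ differ with probability at least $1/2$. Hence
$$\sum_{i=1}^N\mathrm{Var}X_i\ge\frac{\varepsilon^2wN}8>36\Delta^2wN\ge18\Delta^2\sum_{i=1}^N\mathrm{Prob}(X_i\ne0).$$
By Step 1, (8) fails for some $X_i$ and some $k$. The sets $A_-=\{g\in A':g_i\le k\Delta\}$ and $A_+=\{g\in A':g_i\ge(k+1)\Delta\}$ then satisfy $\sqrt{|A_-|}+\sqrt{|A_+|}>\sqrt{|A'|}$. In particular, both are non-empty.

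Clearly $\Sigma(A_-)\cup\Sigma(A_+)\subseteq\Sigma(A')$. A pair in $\Sigma(A_-)$ that uses coordinate $i$ has $l_i<k$, and one in $\Sigma(A_+)$ has $l_i>k$. So a pair in the intersection does not use $i$. Adjoining $i$ with level $k$ maps the intersection injectively to pairs of $\Sigma(A')$ outside the union. Thus $|\Sigma(A')|\ge|\Sigma(A_-)|+|\Sigma(A_+)|$, which completes the induction.

Each coordinate admits at most $1/\Delta$ levels, and $N\ge D$. Therefore
$$e^{L/2}\le\sum_{j\le D}\binom Nj\Delta^{-j}\le\Big(\frac{eN}{D\Delta}\Big)^D.$$
So $x=L/D$ satisfies $x\le2\log(C'x/(\varepsilon^3w))$ for an absolute constant $C'$, and the lemma follows. ∎

Define $\Psi(\eta,\lambda)=(\eta/\lambda)\log(e+\lambda^2/\eta)$.

**Lemma 3 (complexity of one layer).** *Let $G\subseteq[0,1]^n$ satisfy $\mathrm{fat}(G,\varepsilon)\le n\eta\,\varepsilon^{-p}$ for all $\varepsilon\in(0,1]$, where $n\eta\ge1$. Then $\mathfrak R_nG\lesssim\sqrt\eta$, and for every $\lambda>0$,*
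$$\mathbb E_\upsilon\sup_{g\in G}\{R_ng-\lambda P_n(g\ne0)\}\lesssim\Psi(\eta,\lambda).$$

**Proof.** Let $Z_w$ be the supremum of $|R_ng|$ over $g\in G\cup\{0\}$ with $P_n(g\ne0)\le w$. These vectors have $L_2(P_n)$ norm at most $\sqrt w$. For $w\le1$, Dudley's bound and Lemma 2 give
$$\|Z_w\|_{L_4}\lesssim\sqrt{w\eta}\int_0^1\varepsilon^{-\rho}\sqrt{\log\frac2{\varepsilon w}}\,d\varepsilon\lesssim\sqrt{\eta}\,\chi(w).$$
Taking $w=1$ proves the first claim.

Put $L=\log(e+\lambda^2/\eta)$ and $w_0=\eta L/\lambda^2$. For $w\ge w_0$ we have $\log(e/w)\le2L$, so
$$\|Z_w\|_{L_4}\lesssim\sqrt{\eta wL}=\lambda\sqrt{ww_0}.$$
This also holds for $w>1$, since then $Z_w=Z_1$. Group the vectors by dyadic support size and use $(z-t)_+\le z^4/t^3$. The expectation in the lemma is at most
$$\mathbb EZ_{w_0}+\sum_{i\ge1}\mathbb E\big(Z_{2^iw_0}-\lambda2^{i-1}w_0\big)_+\lesssim\lambda w_0\sum_{i\ge0}2^{-i}\lesssim\Psi(\eta,\lambda).\qquad∎$$

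### B.2 A multiscale bound on the complexity

**Lemma 4 (complexity of a layered penalty).** *Let Assumption 1 hold and let $\lambda_0,\dots,\lambda_J\in(0,1]$. The function*
$$\Phi(x)=\frac14\sum_{j=0}^J\lambda_ja_j\Big(1\wedge\frac{x^2}{a_j^2}\Big)\tag{9}$$
*is admissible, is quadratic on $[0,a_J]$, and satisfies*
$$\Gamma(\Phi)\lesssim a_J\sqrt{\eta_J}+\sum_{j=1}^Ja_j\Psi(\eta_j,\lambda_j).$$

**Proof.** Summing separately over $a_j\le|x|$ and $a_j>|x|$ gives $\Phi(x)\le|x|$. The other properties of $\Phi$ are clear.

*Step 1: shattering.* The class $\bar{\mathcal F}=\{f-\nu:f\in\mathcal F,\ |\nu|\le2B\}$ takes values in $[-1,1]$. Discretizing $\nu$ shows that its entropy on every sample is $\lesssim d\varepsilon^{-p}$ for $\varepsilon\le1/2$.

Suppose that $\bar{\mathcal F}$ $s$-shatters $k$ points, where $1\le k\le n$; necessarily $s\le2$. Form a sample of size $n$ in which each of them occurs at least $n/(2k)$ times. The Varshamov–Gilbert bound gives at least $e^{k/8}$ functions at mutual $L_2(P_n)$ distance at least $s/\sqrt8$. A ball of radius $s/6$ contains at most one of them. Hence, on every sample,
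$$\mathrm{fat}(\bar{\mathcal F},s)\lesssim ds^{-p}.\tag{10}$$

Also, if a scalar map is monotone and $(1/a)$-Lipschitz, then every set that is $\varepsilon$-shattered by the image of a class is $a\varepsilon$-shattered by the class itself. For a non-decreasing map, take as the new level the largest point mapped to at most the old level. The non-increasing case follows by a change of sign.

*Step 2: layers.* Let $\tau(x)=1\wedge(x-1)_+$. For $|x|\le1$,
$$x=\max\{-a_J,\ x\wedge a_J\}+\sum_{j=1}^Ja_j\big[\tau(x/a_j)-\tau(-x/a_j)\big],$$
and
$$\Phi(x)\ge\frac14\sum_{j=1}^J\lambda_ja_j\big[\mathbf 1\{\tau(x/a_j)\ne0\}+\mathbf 1\{\tau(-x/a_j)\ne0\}\big].$$
By Step 1, each class $\{\tau(\pm g/a_j):g\in\bar{\mathcal F}\}$ satisfies the hypothesis of Lemma 3 with $\eta\asymp\eta_j$. So does the class clipped to $[-a_J,a_J]$ and mapped affinely to $[0,1]$, with $\eta\asymp\eta_J$.

Apply the first claim of Lemma 3 to the clipped class. Apply the second to each layer with $\lambda=\lambda_j/3200$, using the symmetry of the signs for the negative layers. This gives
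$$W:=\mathbb E\sup_{g\in\bar{\mathcal F}}\Big\{R_ng-\frac{P_n\Phi(g)}{800}\Big\}\lesssim a_J\sqrt{\eta_J}+\sum_{j=1}^Ja_j\Psi(\eta_j,\lambda_j).$$

*Step 3: population localization.* Let $R=\mathfrak R\,\mathcal K_\Phi(s)$. Every $g\in\mathcal K_\Phi(s)$ has $P\Phi(g)\le s$, because $Pf\ge0$ on $\mathcal F$. By symmetrization, contraction and (3),
$$R\le W+\frac1{800}\,\mathbb E\sup_{g\in\mathcal K_\Phi(s)}P_n\Phi(g)\le W+\frac{s+4R}{800}.$$
Thus $R\le2W+s/400$, and $\Gamma(\Phi)\le2W$. ∎

### B.3 Proof of Theorem 3

**Part I: smoothing the tail.** Put $t_j=P[1\wedge\xi^2/a_j^2]$, so that $t_0=\sigma^2$. We claim that
$$\sum_{j\ge0}a_j^{1-\rho}\chi(t_j)\lesssim\mathcal I(q).\tag{11}$$
Extend $\chi$ by the value $1$ on $[1,\infty)$. It is non-decreasing and concave, hence subadditive. For $x,x'\in[0,1]$ it also satisfies $\chi(xx')\le\chi(x)\chi(x')$. Since $t_j\le\sum_{i\ge j}4^{j-i}q(a_{i+1})$, the left side of (11) is at most
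$$\sum_{i\ge0}a_i^{1-\rho}\chi(q(a_{i+1}))\sum_{l\ge0}2^{l(1-\rho)}\chi(4^{-l}).$$
The inner sum is finite because $\rho>0$. By monotonicity,
$$a_i^{1-\rho}\chi(q(a_{i+1}))\lesssim\int_{a_{i+2}}^{a_{i+1}}s^{-\rho}\chi(q(s))\,ds.$$
This proves (11). In particular, $\sigma\le\chi(\sigma^2)\lesssim\mathcal I(q)$.

**Part II: choice of the penalty.** Put
$$\bar t=\sigma^2\vee\frac1n,\qquad y=\log\frac e{\bar t\delta},\qquad J=J_m\wedge\Big\lceil\frac{\log_2(1/\bar t)}{2-2\rho}\Big\rceil.$$
Take the penalty (9) with
$$\lambda_0=1\wedge\sqrt{\frac y{n\bar t}},\qquad\lambda_j=1\wedge\sqrt{\frac{\eta_j\log(e/t_j)}{t_j}}\quad(1\le j\le J),$$
where $\lambda_j=1$ if $t_j=0$. We bound the three terms of Theorem 1, with $a=a_J$.

For $j\ge1$ we have $\lambda_jt_j\le\sqrt{\eta_j}\,\chi(t_j)$ and $a_j\sqrt{\eta_j}=a_j^{1-\rho}/\sqrt m$. So (11) gives
$$P\Phi(\xi)=\frac14\sum_{j=0}^J\lambda_ja_jt_j\lesssim\sqrt{\frac{\bar ty}n}+\frac{\mathcal I(q)}{\sqrt m}.\tag{12}$$

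Next, considering separately the cases $\lambda_j<1$ and $\lambda_j=1$,
$$\Psi(\eta_j,\lambda_j)\lesssim\sqrt{\eta_j}\,\chi(t_j)+\eta_j\log(e/\eta_j).$$
If $J=J_m$, then $a_J\sqrt{\eta_J}\lesssim\Lambda(m)$ by (7). Otherwise $a_J\sqrt{\eta_J}\le\sqrt{\bar t/m}\le\sigma/\sqrt m+1/m$. Lemma 4, (7) and (11) now give
$$\Gamma(\Phi)\lesssim\frac{\mathcal I(q)}{\sqrt m}+\Lambda(m).\tag{13}$$

**Part III: the cost of adaptation.** We have $v_\Phi\le\bar v:=4/\lambda_0$. The map $u\mapsto u\log(2+|\log u|)$ is increasing, since its derivative is at least $\log2-1/2$ for $u\neq1$. We may therefore replace $v_\Phi$ by $\bar v$ in the last term of Theorem 1.

Now $\sqrt{\bar t/y}\le\bar v/\sqrt n\le4$, so $|\log(\bar v/\sqrt n)|\le2y$. Also $\log(1/a_J)\lesssim y$. The last term is thus of order at most
$$\frac{\bar vy}n\lesssim\frac yn+\sqrt{\frac{\bar ty}n}.\tag{14}$$

By (7), $y/n\lesssim\Lambda(m)+\log(1/\delta)/n$. If $\bar t=1/n$, then $\sqrt{\bar ty/n}\le y/n$. Otherwise
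$$\sqrt{\frac{\bar ty}n}\le\frac{\chi(\sigma^2)}{\sqrt n}+\sigma\sqrt{\frac{\log(1/\delta)}n}\lesssim\frac{\mathcal I(q)}{\sqrt m}+\sigma\sqrt{\frac{\log(1/\delta)}n}.$$
Adding (12), (13) and (14) proves the theorem. ∎

### B.4 Proof of Theorem 4

**Part I: the construction.** Take a finite set $\mathcal J$ of non-negative integers. For $j\in\mathcal J$ take integers $N_j\ge16$ and numbers $w_j>0$ with $\sum_jN_jw_j\le1$. They are specified in Part IV.

The sample space has one dummy point and one layer for each $j\in\mathcal J$. Layer $j$ consists of $d_j=\lceil d2^{jp}\rceil$ disjoint blocks of $N_j$ points each. A hypothesis marks one point in every block. Its loss is $c_0a_j$ at its marked points in layer $j$, and zero at all unmarked points. Here $c_0\le1/4$ is a constant depending on $\rho$. Put
$$\theta_j=1\wedge\sqrt{\frac{\eta_j\log N_j}{16w_j}},\qquad S=\sum_{j\in\mathcal J}a_j\theta_jw_j.$$

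For each hypothesis $h$, define a distribution $P_h$ as follows. In a block of layer $j$, the point marked by $h$ has mass $(1-\theta_j)w_j/d_j$, and each other point has mass $(1+\theta_j/(N_j-1))w_j/d_j$. The dummy point takes the remaining mass.

Under $P_h$ the best hypothesis is $h$. Each wrongly marked block of layer $j$ adds between $c_0a_j\theta_jw_j/d_j$ and twice that amount to the generalization error.

**Part II: verifying Assumption 1.** Fix a probability measure $Q$ and $u>0$. We cover each layer of positive mass to accuracy $c_0u$ in $L_2(Q_j)$, where $Q_j$ is $Q$ conditioned on that layer. The product of these covers has accuracy $c_0u$ in $L_2(Q)$.

If $a_j\le u$, the zero function suffices. Otherwise, erase all marks at points of $Q_j$-mass below $u^2/(a_j^2d_j)$. The squared error is at most $c_0^2u^2$. What remains is a set of at most $d_j$ points, chosen among at most $d_ja_j^2/u^2$ points. The logarithm of the size of the product cover is therefore at most
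$$\sum_{j:\,a_j>u}d_j\log\frac{ea_j^2}{u^2}\lesssim du^{-p}.$$
Moving the centers into the class at most doubles the radius. So the entropy at radius $\varepsilon$ is $\lesssim d(2c_0/\varepsilon)^p$, and Assumption 1 holds once $c_0$ is small enough.

**Part III: the testing bound.** Draw $h$ uniformly. Fix a block of layer $j$ and condition on the marks in all other blocks. Let $\bar P$ be obtained from $P_h$ by equalizing the masses in this block; it does not depend on the mark in the block. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}\big(P_h^{\otimes2n}\,\|\,\bar P^{\otimes2n}\big)\le\frac{4n\theta_j^2w_j}{d_j}\le\frac{\log N_j}4,$$
where we used $d_j\ge n\eta_j$. By Fano's inequality, any estimator marks this block wrongly with probability at least $3/4-\log2/\log N_j\ge1/2$.

Thus $\mathbb E\,\mathcal E(\hat h)\ge c_0S/2$, while $\mathcal E(\hat h)\le2c_0S$ always. It follows that, under some $P_h$,
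$$\mathrm{Prob}\big(\mathcal E(\hat h)\ge c_0S/4\big)\ge1/8.\tag{15}$$

**Part IV: two choices of parameters.** For the first choice, take
$$\mathcal J=\{0,\dots,J_m\},\qquad N_j=\lceil16\eta_j^{-1/2}\rceil,\qquad w_j=c_1\eta_j\log N_j.$$
Since $\sum_{j\le J_m}\sqrt{\eta_j}\log(e/\eta_j)\lesssim1$, a small $c_1\le1/16$ depending on $\rho$ ensures $\sum_jN_jw_j\le1$. All the $\theta_j$ equal $1$, so $\ell_{h^*}=0$ almost surely and the tail constraint holds. By (7), the resulting value of $S$ is $S_1\asymp\Lambda(m)$.

For the second choice, extend $q$ by zero beyond $2B$. For $j\le J_m$ with $q(a_j)>0$, let $q_j$ be $q(a_j)$ rounded down to a power of $4$. For each value taken by the $q_j$, put into $\mathcal J$ the least $j$ that takes it. Set
$$N_j=16q_j^{-1/2},\qquad w_j=q_j/32.$$
The numbers $q_j$, $j\in\mathcal J$, are distinct powers of $4$. Hence $\sum_jN_jw_j=\frac12\sum_j\sqrt{q_j}\le1$, and
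$$\mathrm{Prob}(|\ell_{h^*}|>s)\le\sum_{j\in\mathcal J:\,a_j>s}w_j\le q(s).$$
The resulting value of $S$ satisfies
$$S_2\gtrsim\sum_{j\in\mathcal J}a_j\min\{q_j,\sqrt{\eta_j}\,\chi(q_j)\}.$$

For $x,\eta\in(0,1]$ we have $\sqrt\eta\,\chi(x)\le x+\eta\log(e/\eta)$. If $x\le\eta$, this follows from the monotonicity of $\chi$. If $x>\eta$, it follows from $\log(e/x)\le\log(e/\eta)$ and the inequality of arithmetic and geometric means. Therefore
$$\sqrt{\eta_j}\,\chi(q_j)\le\min\{q_j,\sqrt{\eta_j}\,\chi(q_j)\}+\eta_j\log(e/\eta_j).$$

The sequence $a_j\sqrt{\eta_j}$ decreases geometrically. So, among the indices that share a value of $q_j$, the least one dominates the sum up to a constant. Using (7),
$$\frac{\mathcal I(q)}{\sqrt m}\lesssim\sum_{j\ge0}a_j\sqrt{\eta_j}\,\chi(q(a_j))\lesssim\sum_{j\in\mathcal J}a_j\sqrt{\eta_j}\,\chi(q_j)+\Lambda(m)\lesssim S_2+\Lambda(m).$$
Thus $S_1\vee S_2\gtrsim\mathcal I(q)/\sqrt m+\Lambda(m)$. Apply (15) to the choice with the larger $S$. ∎

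### B.5 Proof of Corollary 1

Take $\mu^*=P\ell_{h^*}$. Then $q(s)\le1\wedge V/s^2$, so
$$\mathcal I(q)\le B^\rho V^{\frac{1-\rho}2}\int_0^\infty u^{-\rho}\chi(1\wedge u^{-2})\,du.$$
The integral is finite because $0<\rho<1$, and Theorem 3 gives the upper bound.

For the lower bound, apply Theorem 4 with $q(s)=\mathbf 1\{s<\sqrt V\}$. This profile forces $\mathcal V^*\le V$, and it has $\mathcal I(q)=B^\rho V^{(1-\rho)/2}/(1-\rho)$. ∎

## Appendix C. Auxiliary lemmata

**Lemma 5 (concentration; [2, Theorem 2.1 and Lemma A.4]).** *Let $\mathcal G$ be a class of functions with values in $[-M,M]$ and variances at most $r$. For every $x>0$, each of the following holds with probability at least $1-e^{-x}$:*

*(a)* $\ \sup_{g\in\mathcal G}(P-P_n)g\le4\mathfrak R\mathcal G+\sqrt{2rx/n}+3Mx/n$;

*(b)* $\ \mathfrak R\mathcal G\le2\mathfrak R_n\mathcal G+2Mx/n$.

**Lemma 6 (standard inequalities; see, e.g., [2, 9, 18]).**

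- *Symmetrization.* $\mathbb E\sup_{g\in\mathcal G}(P_n-P)g\le2\mathfrak R\mathcal G$.
- *Contraction.* Applying an $L$-Lipschitz map to each coordinate, possibly a different map for each, multiplies $\mathfrak R_n$ by at most $L$.
- *Bernstein.* If $|g-Pg|\le M$, then $|(P-P_n)g|\le\sqrt{2x\,\mathrm{Var}[g]/n}+2Mx/(3n)$ with probability at least $1-2e^{-x}$.
- *Dudley* [18, Corollary 2.2.5]. If $0\in G\subseteq\mathbb R^n$ and $\mathcal M(\varepsilon)$ is the packing number of $G$ in $L_2(P_n)$, then
$$\Big\|\sup_{g\in G}|R_ng|\Big\|_{L_4}\le\frac C{\sqrt n}\int_0^{\mathrm{diam}\,G}\sqrt{\log(1+\mathcal M(\varepsilon))}\,d\varepsilon.$$
- *Varshamov–Gilbert.* The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points at mutual Hamming distance at least $k/4$.
- *Fano.* If $\mathrm{KL}(Q_i\|\bar Q)\le K$ for $i=1,\dots,N$, then every test among $Q_1,\dots,Q_N$ has average error probability at least $1-(K+\log2)/\log N$.
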